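\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Single Second-Order Needle Actions for Lie Brackets of Any Order using Arbitrarily Small Cost Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
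This paper proves that one needle variation, chosen from first- and second-order information, can exploit Lie brackets of every order once the terminal cost is changed by an arbitrarily small amount. We consider smooth control-affine systems that satisfy the strong accessibility rank condition, with smooth costs and a fixed default control whose trajectories exist over the whole horizon. We assume that the running cost is zero or generic, or that the control vector fields alone are bracket generating. For every $\alpha<1$ we construct a correction of the terminal cost that is arbitrarily small in $C^{1,\alpha}$ and independent of the initial state. A single needle of any prescribed amplitude, on one input, then reduces the corrected cost along every default trajectory, except those whose first-order adjoint vanishes and whose second-order adjoint is positive semidefinite. This repairs and extends a theorem of Mamakoukas, MacIver and Murphey, which is stated for first-order brackets and the uncorrected cost, and which fails in that form. The range of $\alpha$ is sharp: the result is false for $\alpha=1$. For driftless bracket-generating systems and suitable costs, we also obtain a feedback scheme that applies one constant action per step and converges to the target from every initial state.
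\end{abstract}

\section{Introduction}
An underactuated vehicle can be far from its target and yet have no input that reduces the error to first order. Brockett's condition \cite{brockett} indicates that this is a structural feature of nonholonomic systems, and there are two established ways to deal with it. The first keeps the objective and uses longer maneuvers. Examples are Lyapunov functions and feedback laws based on iterated Lie brackets \cite{MR,FMR}, Lie algebraic conditions for sampled-data stabilization \cite{TT}, trajectories with one switch \cite{soravia}, and the bracket-like variations of the higher-order maximum principle \cite{AMR}. The second keeps the actions simple and replaces the objective, for instance by a nonsmooth control Lyapunov function \cite{CLSS,rifford} or by a function designed for the system at hand \cite{nishimura}.

Each approach has a price. The maneuver used in \cite{FMR} for a bracket of length $k$ has up to $3\cdot2^{k-1}-2$ constant pieces, which are executed before any progress is guaranteed. A replacement objective may bear little resemblance to the one that describes the task. We show that it is possible to keep a single constant action and, up to an arbitrarily small correction, the given objective.

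\subsection{Needle Variations and Lie Brackets}
Sequential action control \cite{SAC} improves a default trajectory by inserting one short constant control, called a needle. Mamakoukas, MacIver and Murphey \cite{MMM,MMM2} added the second derivative of the cost with respect to the duration of the needle. Theorem~1 of \cite{MMM} considers a drift $g$ and control fields $h_i$ such that $h_i$, $[h_i,h_j]$ and $[g,h_i]$ span the state space. It asserts that one needle reduces the cost along any trajectory that is not a critical point of the unconstrained objective. Brackets of higher order are left there for future work.

That assertion needs to be modified. Section~\ref{sec:drive} gives a quadratic cost for the differential drive, and a noncritical state, at which no needle of any value or duration reduces the cost. Proposition~\ref{prop:sharp} shows that the failure of short needles survives every $C^2$-small change of the terminal cost. The question is then how much the cost has to change for one needle to suffice, and whether the answer depends on the order of the brackets.

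\subsection{Paper Contribution and Structure}
We show that a change of the terminal cost that is arbitrarily small in $C^{1,\alpha}$, for any $\alpha<1$, is enough for brackets of all orders, including those that contain the drift (Theorem~\ref{thm:main}). The data are assumed smooth and time-invariant, and the default control is fixed, with no finite escape time. The theorem itself has no rank hypothesis. It covers every default trajectory along which some combination of brackets detects a first- or second-order decrease. Suppose, in addition, that the strong accessibility rank condition holds and the running cost is zero or generic, or that the control fields are bracket generating. Then the only trajectories left out are critical ones, which \cite{MMM} also excludes, and even the strict saddles among them are covered.

The guaranteed descent is that of the corrected cost. The correction may depend on the default control and the horizon, but one correction serves all initial states.

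Section~II proves the theorem and shows that it is sharp. Section~III derives a globally convergent feedback scheme for driftless systems. Section~IV applies the results to the three vehicles studied in \cite{MMM}.

\section{Needle Variation Controls based on Lie Brackets of Any Order}
In this section, we first express the sensitivities to a needle through the cost-to-go and extend them to Lie brackets. We then show that descent along a bracket can be traded, by a small correction of the cost, for descent along one of its two factors. Repeating this trade gives the main theorem.

\subsection{First- and Second-Order Sensitivities}
Consider a system with state $x\in\R^N$, control $u\in\R^M$, and dynamics and cost
\begin{equation}\label{eq:sys}
\dot x=g(x)+\sum_{i=1}^M h_i(x)u_i,\qquad
J=\int_{t_0}^{t_f}l_1(x(t))\,dt+m(x(t_f)).
\end{equation}
Fix a default control $v(t)$ and write $f_1=g+\sum_i v_i(t)h_i$. The solutions of $\dot x=f_1$ are the \emph{default trajectories}.

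\begin{assumption}\label{as:1}
The fields $g,h_i$ and the costs $l_1,m$ are smooth, that is, $C^\infty$.
\end{assumption}
\begin{assumption}\label{as:2}
The control $v$ is continuous, and the default trajectory through any state at any time exists on all of $[t_0,t_f]$.
\end{assumption}

For a vector field $X$ and a function $\varphi$, we write $X\varphi=D\varphi\,X$. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$. Let $\Phi_t$ be the diffeomorphism that sends $x(t)$ to $x(t_f)$ along default trajectories. Let $V_t(x)$ be the cost over $[t,t_f]$ of the default trajectory with $x(t)=x$, so that
\begin{equation}\label{eq:V}
\partial_tV_t+f_1V_t+l_1=0,\qquad V_{t_f}=m .
\end{equation}
Along a default trajectory, the first- and second-order adjoints of \cite{MMM} are $\rho(t)=DV_t(x(t))^T$ and $\Omega(t)=D^2V_t(x(t))$. We set
\begin{equation}\label{eq:sq}
\sigma_i(t)=h_iV_t=\rho^Th_i,\qquad
q_i(t)=h_ih_iV_t=h_i^T\Omega h_i+\rho^TDh_i\,h_i ,
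\end{equation}
where everything is evaluated at $x(t)$.

A \emph{needle} replaces $v$ by a constant control $u$ on an interval $[\tau,\tau+\lambda]$, and $J(\lambda)$ denotes the resulting cost. We will need only the values $u=v(\tau)+\mu e_i$, which we call needles of amplitude $|\mu|$ on input $i$.

\begin{prop}\label{prop:needle}
For $u=v(\tau)+\mu e_i$ and $\tau<t_f$,
\[
J(\lambda)-J(0)=\lambda\mu\,\sigma_i(\tau)+o(\lambda).
\]
If all the $\sigma_j$ vanish identically, then
\[
J(\lambda)-J(0)=\tfrac12\lambda^2\mu^2q_i(\tau)+o(\lambda^2).
\]
Both statements require the terminal cost to be smooth only near $x(t_f)$.
\end{prop}
\begin{proof}
Let $x^u$ be the perturbed trajectory. Differentiating $V_t(x^u(t))$ and using \eqref{eq:V} gives
\[
J(\lambda)-J(0)=\int_\tau^{\tau+\lambda}\sum_j\big(u_j-v_j(t)\big)\,(h_jV_t)(x^u(t))\,dt .
\]
On this interval, $u-v(t)=\mu e_i+o(1)$ and $x^u(t)-x(t)=(t-\tau)\mu h_i(x(\tau))+o(\lambda)$. Expanding $h_jV_t$ about $x(t)$ gives both formulas.
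\end{proof}

The coefficients $\mu\sigma_i$ and $\mu^2q_i$ are the mode insertion gradient and, in the singular case, the mode insertion Hessian of \cite{MMM}.

\begin{definition}
A default trajectory \emph{passes the needle test} if $\sigma_i(\tau)\ne0$ or $q_i(\tau)<0$ for some $i$ and some $\tau\in[t_0,t_f]$.
\end{definition}

By continuity we may take $\tau<t_f$. If a trajectory passes the test, then Proposition~\ref{prop:needle} provides a needle of any prescribed amplitude that reduces the cost, to first or second order, for all small $\lambda$.

For a general value $u=v(\tau)+\sum_i\mu_ie_i$, the same calculation gives the Hessian $\sum_{i,j}\mu_i\mu_jh_ih_jV_\tau$ in the singular case. This depends only on the symmetric part of the matrix $(h_ih_jV_\tau)$, whereas the terms $\rho^T[h_i,h_j]$ describe its antisymmetric part. For this reason a rank condition alone cannot force the Hessian to be negative.

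\subsection{Lie Bracket Structure of the Sensitivities}
To treat the dynamics and the running cost together, we use \emph{pairs} $P=(X,a)$ consisting of a smooth vector field and a smooth function on an open set $\cD\subset\R^N$. For a function $w$ and a second pair $Q=(Y,b)$, define
\[
P[w]=a+Xw,\qquad [P,Q]=\big([X,Y],\,Xb-Ya\big).
\]
This is the Lie bracket of the fields $X+a\,\partial_z$ and $Y+b\,\partial_z$ on $\cD\times\R$, so the pairs form a Lie algebra. We write $\Lie(\cB)$ for the real Lie algebra generated by a family $\cB$. Wherever $w$ is smooth,
\begin{equation}\label{eq:bracket}
[P,Q][w]=XQ[w]-YP[w].
\end{equation}
Below, a $C^{1,1}$ function is one whose gradient is locally Lipschitz.

\begin{definition}
Let $w$ be $C^{1,1}$ near $x$. The pair $P=(X,a)$ is \emph{active for $w$ at $x$} if $P[w](x)\neq0$, or if there is $\gamma>0$ such that $XP[w]\le-\gamma$ almost everywhere near $x$. A family of pairs is active for $w$ on a set if, at each point of the set, some member is active for $w$.
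\end{definition}

For smooth $w$, the second alternative is simply $XP[w](x)<0$. Activity is an open condition in $x$, and it is unchanged when $P$ is multiplied by a nonzero constant.

Put $\hat g=(g,l_1)$ and $\hat h_i=(h_i,0)$. The needle test asks that some $\hat h_i$ be active for $V_\tau$ at $x(\tau)$. Let $\hat\cL$ be the smallest Lie algebra of pairs that contains the $\hat h_i$ and is closed under $[\hat g,\cdot\,]$. Its vector parts form the Lie algebra $\cL$ spanned by the $h_i$ and by all iterated brackets of $g,h_1,\dots,h_M$ that contain some $h_i$. The strong accessibility rank condition \cite{SJ} is
\begin{equation}\label{eq:rank}
\{X(x):X\in\cL\}=\R^N\quad\text{for all }x\in\R^N .
\end{equation}
It holds, in particular, if $h_i$, $[h_i,h_j]$ and $[g,h_i]$ span $\R^N$ everywhere.

\begin{definition}
A default trajectory is \emph{bracket-stationary} if no pair of $\hat\cL$ is active for $V_t$ at $x(t)$ for any $t$. Equivalently, for all $(X,a)\in\hat\cL$ and all $t\in[t_0,t_f]$,
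\begin{equation}\label{eq:stat}
a+\rho^TX=0,\qquad Xa+\rho^TDX\,X+X^T\Omega X\ge0 .
\end{equation}
\end{definition}

Following a standard device of geometric control \cite{AS}, we carry all pairs to the final time. Define
\[
\cT_t(X,a)=\big((\Phi_t)_*X,\ (a+XV_t)\circ\Phi_t^{-1}\big).
\]
By \eqref{eq:bracket}, the linear map $\cT_t$ preserves brackets. If $m$ is replaced by $m+w$, the cost-to-go becomes $V^w_t=V_t+w\circ\Phi_t$, and
\begin{equation}\label{eq:transport}
(\cT_tP)[w]=P[V^w_t]\circ\Phi_t^{-1}.
\end{equation}
Thus $\cT_tP$ is active for $w$ at $x(t_f)$ exactly when $P$ is active for $V_t^w$ at $x(t)$.

\begin{prop}\label{prop:transport}
Let $\cB_0=\{\cT_t\hat h_i:\ t\in[t_0,t_f],\ 1\le i\le M\}$. For all $P\in\hat\cL$ and $t\in[t_0,t_f]$, the pair $\cT_tP$ lies in the closure of $\Lie(\cB_0)$ under locally uniform convergence of all derivatives.
\end{prop}
\begin{proof}
Let $\hat f_t=(f_1,l_1)=\hat g+\sum_iv_i(t)\hat h_i$. For smooth $w$, equation \eqref{eq:V} gives $\partial_tV^w_t=-\hat f_t[V^w_t]$. For any pair $P=(X,a)$ and any default trajectory, \eqref{eq:bracket} then gives
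\[
\frac{d}{dt}\,P[V^w_t](x(t))=f_1P[V^w_t]-X\hat f_t[V^w_t]=[\hat f_t,P][V^w_t].
\]
A pair is determined by its action on smooth functions. Hence, by \eqref{eq:transport},
\[
\frac{d}{dt}\cT_tP=\cT_t[\hat g,P]+\sum_iv_i(t)\,\cT_t[\hat h_i,P].
\]
All spatial derivatives of the right side are continuous in $(t,x)$, so the difference quotients converge in the stated sense.

The closure of $\Lie(\cB_0)$ is a Lie algebra. Let $\mathcal I$ be the set of pairs $P$ such that $\cT_tP$ lies in this closure for all $t$. Then $\mathcal I$ is a Lie algebra that contains the $\hat h_i$. The last display shows that it is closed under $[\hat g,\cdot\,]$, so it contains $\hat\cL$.
\end{proof}

\subsection{Removing Lie Brackets by Small Corrections}
In this subsection, all pairs are defined on an arbitrary open set $\cD\subset\R^N$. Fix $\alpha\in(0,1)$ and put
\[
\|w\|_{1,\alpha}=\sup|w|+\sup|Dw|+\sup_{x\ne x'}\frac{|Dw(x)-Dw(x')|}{|x-x'|^\alpha}.
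\]
We call a compactly supported $C^{1,1}$ function $w$ on $\R^N$ \emph{$\epsilon$-small} if $\|w\|_{1,\alpha}\le\epsilon$ and $D^2w\preceq\epsilon I$ almost everywhere. The bound on the Hessian is one-sided, so a small function may have large negative curvature. A \emph{cutoff} is a smooth compactly supported function with values in $[0,1]$. We use two elementary facts.
\begin{enumerate}[(S1)]
\item Smallness constants add under sums and are preserved by mollification. Multiplication by a fixed cutoff increases them by at most a fixed factor.
\item Let $w_\delta$ be $C^{1,1}$ functions on a fixed open set, let $\chi$ be a cutoff supported in that set, and let $\kappa\ge0$. Suppose that, in fixed smooth local coordinates and locally uniformly as $\delta\to0$, we have $w_\delta\to0$ in $C^1$, $D^2w_\delta=O(1)$ and $D^2w_\delta\preceq(\kappa+o(1))I$. Then $\chi w_\delta$ is $(C\kappa+o(1))$-small, where $C$ depends only on $\chi$ and the coordinates.
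\end{enumerate}
For (S2), note that the additional Hessian terms produced by the cutoff and by the change of coordinates involve only $w_\delta$ and $Dw_\delta$. Also, the H\"older seminorm of a gradient $Dw$ is at most $(2\sup|Dw|)^{1-\alpha}\|D^2w\|_\infty^\alpha$.

The first step is to check that small corrections do not destroy activity.

\begin{prop}\label{prop:stable}
Let a family $\cB$ be active for a $C^{1,1}$ function $w$ on a compact set $K$. Then there is $\epsilon>0$ such that $\cB$ is active for $w+w'$ at every $x\in K$ near which $w'$ is $C^{1,1}$ and satisfies $|Dw'|\le\epsilon$ and $D^2w'\preceq\epsilon I$. Moreover, $\cB$ is active on $K$ for all sufficiently fine mollifications of $w$.
\end{prop}
\begin{proof}
Cover $K$ by finitely many open balls such that, on a slightly larger ball around each, a single member $P=(X,a)$ satisfies either $|P[w]|\ge\gamma$ throughout or $XP[w]\le-\gamma$ almost everywhere, with $\gamma>0$. The first claim follows from
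\begin{equation}\label{eq:perturb}
P[w+w']=P[w]+Dw'X,\qquad XP[w+w']=XP[w]+X^TD^2w'X+Dw'\,DX\,X .
\end{equation}
For the second claim, let $\varphi_\delta$ be a nonnegative mollifier. Then $P[w*\varphi_\delta]\to P[w]$ locally uniformly. Since $D^2w$ is locally bounded, and $Dw$ and the coefficients are continuous, we also have $XP[w*\varphi_\delta]-(XP[w])*\varphi_\delta\to0$ locally uniformly. Each inequality therefore persists on its ball with $\gamma/2$ in place of $\gamma$.
\end{proof}

\begin{definition}
A pair $R$ is \emph{replaceable by $\cB$} on an open set $U$ if the following holds. Whenever $R$ is active for a smooth function $w_0$ on a compact set $K\subset U$, there is, for every $\epsilon>0$, a smooth $\epsilon$-small $w$ such that $\cB$ is active for $w_0+w$ on $K$. We omit $U$ when $U=\cD$.
\end{definition}

The substitution $(X,a)\mapsto(X,a+Xw_0)$ preserves sums and brackets, so we may take $w_0=0$ in the constructions below. By Proposition~\ref{prop:stable}, it is also enough to construct a $w$ that is $C^{1,1}$, since it can then be mollified.

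\begin{prop}\label{prop:patch}
Let $w_0$ be smooth and let $K$ be compact. Suppose that, for each $x\in K$, some pair is active for $w_0$ at $x$ and is replaceable by $\cB$ on a neighborhood of $x$. Then, for every $\epsilon>0$, there is a smooth $\epsilon$-small $w$ such that $\cB$ is active for $w_0+w$ on $K$.
\end{prop}
\begin{proof}
Write $K=K_1\cup\dots\cup K_n$, where each $K_j$ is compact and some pair $R_j$ is active for $w_0$ on $K_j$ and replaceable by $\cB$ near $K_j$. For $j=1,\dots,n$ in turn, add a smooth $(\epsilon/n)$-small function that makes $\cB$ active on $K_j$. By Proposition~\ref{prop:stable}, we can take it so small that $\cB$ remains active on $K_i$ for $i<j$, and $R_i$ remains active on $K_i$ for $i>j$.
\end{proof}

In particular, replaceability is transitive: if $R$ is replaceable by $\{P,Q\}$, and $P$ and $Q$ are replaceable by $\cB$, then so is $R$.

In the next three propositions, $P=(X,a)$ and $Q=(Y,b)$. We use the function
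\[
H_\delta(\xi)=\delta\sqrt{\delta^2+\xi^2}.
\]
It satisfies $|H_\delta'|\le\delta$ and $0<H_\delta''\le1=H_\delta''(0)$, and $H_\delta'(\xi)$ has the sign of $\xi$. For a fixed smooth function $c$ and a fixed constant $A>0$, the functions $-AH_\delta(c)$ therefore satisfy the hypotheses of (S2) with $\kappa=0$.

\begin{prop}\label{prop:sum}
The pair $P+Q$ is replaceable by $\{P,Q\}$.
\end{prop}
\begin{proof}
Let $R=P+Q=(Z,c)$ be active for $0$ on $K$. Take $w=-AH_\delta(c)$, multiplied by a cutoff equal to one near $K$. On the compact set $K\cap\{c=0\}$ we have $Xc+Yc=Zc<0$ and
\[
XP[w]+YQ[w]=Xa+Yb-A\big((Xc)^2+(Yc)^2\big).
\]
Fix $A$ so large that this is negative there. Then $P$ or $Q$ is active at each point of that set.

At the other points of $K$, consider $P[w]+Q[w]=c-AH_\delta'(c)\,Zc$. Where $Zc<0$, it has the sign of $c$ and is nonzero. On the compact set $K\cap\{Zc\ge0\}$, the function $|c|$ has a positive lower bound, so the sum is nonzero for small $\delta$. In both cases $P[w]\ne0$ or $Q[w]\ne0$.
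\end{proof}

The main step concerns brackets. We treat first the case in which the cost is strictly convex along $X$, so that the points where $P$ is not active form the floor of a valley. The construction flattens this floor, which makes short motions along $X$ free of cost. The bracket then provides a point of each flat segment at which $Q$ is active, and a slight tilt leads to such points.

\begin{prop}\label{prop:convex}
Let $[P,Q]$ be active for a smooth $w_0$ on a compact set $K$, and suppose that $XP[w_0]>0$ on $K$. Then, for every $\epsilon>0$, there is a smooth $\epsilon$-small $w$ such that $\{P,Q\}$ is active for $w_0+w$ on $K$.
\end{prop}
\begin{proof}
Take $w_0=0$ and write $R=[P,Q]=(Z,c)$. We may assume that $K_0=K\cap\{a=0\}$ is nonempty. Near $K_0$, the set $\{a=0\}$ is a hypersurface transverse to $X$. Choose a relatively open piece $\Sigma\supset K_0$ of it on which $R$ is active for $0$. After shrinking $\Sigma$, the flow of $X$ identifies a neighborhood $W$ of $K_0$ with $(-s_0,s_0)\times\Sigma$ in such a way that, in the coordinates $(s,y)$,
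\[
X=\partial_s,\qquad a(0,y)=0,\qquad \partial_sa>0 .
\]
Fix a cutoff $\chi$ supported in $W$ and equal to one on an open set $W'\supset K_0$. Let $S\subset\Sigma$ be the projection of $\supp\chi$, which is compact.

On the compact set $K\setminus W'$ we have $a\ne0$, so $P$ remains active there after any sufficiently small correction. It is therefore enough to construct $w_1,w_2,w_3$ on $W$ such that each $\chi w_j$ is as small as we wish and $\{P,Q\}$ is active for $w_1+w_2+w_3$ on $(-s_0,s_0)\times S$.

\emph{Step 1: flattening the floor.} For $0<\delta<s_0$, let $\pi(s)$ be the point of $[-\delta,\delta]$ nearest to $s$, and set
\[
w_1(s,y)=-\int_0^sa(\pi(s'),y)\,ds' .
\]
Since $a(0,y)\equiv0$, the integrand and its $y$-derivatives are $O(\delta)$. Hence $w_1$ is $C^{1,1}$, and $w_1$, $Dw_1$, $\partial_y^2w_1$ and $\partial_s\partial_yw_1$ are $O(\delta)$. The remaining derivative $\partial_s^2w_1$ is bounded and nonpositive. By (S2), we can fix $\delta$ so that $\chi w_1$ is as small as we wish.

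The function $P[w_1]=a(s,y)-a(\pi(s),y)$ vanishes for $|s|\le\delta$ and has the sign of $s$ elsewhere. On the slab $|s|<\delta$, the function $w_1$ is smooth. There we put $b_1=Q[w_1]$ and $c_1=R[w_1]$, and \eqref{eq:bracket} gives
\begin{equation}\label{eq:slab}
\partial_sb_1=c_1 .
\end{equation}
On $\Sigma$ we have $Dw_1=0$ and $D^2w_1=-(\partial_sa)\,ds^2\preceq0$. By \eqref{eq:perturb}, $R$ is active for $w_1$ on $\Sigma$.

\emph{Step 2: making $Q$ active somewhere on each flat segment.} Let $I_y=(-\delta,\delta)\times\{y\}$. Put $\zeta(y)=c_1(0,y)$, regarded as a function on $W$ that is independent of $s$, and set
\[
w_2=-AH_{\delta'}(\zeta).
\]
Then $P[w_1+w_2]=P[w_1]$. We claim that, for a suitable $A>0$ and all small $\delta'$, every $I_y$ with $y\in S$ contains a point at which $Q$ is active for $w_1+w_2$.

Let $S_0$ be the compact set of $y\in S$ for which $b_1\equiv0$ on $I_y$. For such $y$, \eqref{eq:slab} gives $c_1\equiv0$ on $I_y$. Hence $\zeta(y)=0$, and the activity of $R$ forces $Zc_1(0,y)<0$. The function $c_1-\zeta$ vanishes both on $\Sigma$ and on $I_y$, so its differential vanishes at $(0,y)$. Therefore
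\begin{equation}\label{eq:Zzeta}
Z\zeta(0,y)<0\qquad\text{for }y\in S_0 .
\end{equation}
Since $X\zeta=0$, we have $\partial_s(Y\zeta)=Z\zeta$. Thus $\max_{|s|\le\delta/2}|Y\zeta(s,y)|$ is positive on $S_0$, and it has a positive lower bound there by compactness. For $y\in S_0$ we have
\[
YQ[w_1+w_2]=Yb_1-A(Y\zeta)^2\qquad\text{on }I_y,
\]
whatever the value of $\delta'$. Fix $A$ so large that this is negative somewhere on each such $I_y$.

For $y\in S\setminus S_0$, we show that $Q[w_1+w_2]$ does not vanish identically on $I_y$. There are three cases.
\begin{itemize}
\item Suppose that $Z\zeta(0,y)\ge0$. By \eqref{eq:Zzeta}, the points of $S$ with this property form a compact set disjoint from $S_0$. On that set, the positive lower semicontinuous function $y\mapsto\sup_{I_y}|b_1|$ has a positive lower bound. Since $Yw_2=O(\delta')$, the assertion holds for all these $y$ when $\delta'$ is small.
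\item Suppose that $Z\zeta(0,y)<0$ and $\zeta(y)=0$. Then $Dw_2=0$ on $I_y$, so $Q[w_1+w_2]=b_1\not\equiv0$ there.
\item Suppose that $Z\zeta(0,y)<0$ and $\zeta(y)\ne0$. By \eqref{eq:bracket}, at the point $(0,y)$,
\[
\partial_sQ[w_1+w_2]=R[w_1+w_2]=\zeta-AH_{\delta'}'(\zeta)\,Z\zeta .
\]
This has the sign of $\zeta$ and is nonzero.
\end{itemize}
The claim is proved. Fix $\delta'$ so that, in addition, $\chi w_2$ is as small as we wish.

\emph{Step 3: tilting the floor.} By Step 2, openness and compactness, there are finitely many cutoffs $\psi_j$ on $\Sigma$ with $\sum_j\psi_j>0$ on $S$, numbers $s_j$, and a radius $d>0$ such that the compact set
\[
E=\bigcup_j\,[s_j-d,s_j+d]\times\supp\psi_j
\]
lies in the slab $|s|<\delta$ and $Q$ is active for $w_1+w_2$ on $E$. Set
\[
w_3=-\eta\sum_j\psi_j(y)\exp\Big(-\frac{(s-s_j)^2}{2d^2}\Big),\qquad \bar w=w_1+w_2+w_3 .
\]
For small $\eta>0$, the function $\chi w_3$ is as small as we wish, and $Q$ is active for $\bar w$ on $E$ by Proposition~\ref{prop:stable}.

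Now let $y\in S$ and $(s,y)\notin E$. If $|s|<\delta$, then $|s-s_j|>d$ whenever $\psi_j(y)>0$. The corresponding Gaussians have positive second derivative at $s$, so $XP[\bar w]=\partial_s^2w_3<0$. If $|s|\ge\delta$, then $\partial_sw_3$ is nonzero and has the sign of $s$, so $P[\bar w]=P[w_1]+\partial_sw_3\ne0$. In both cases $P$ is active. A fine mollification of $\chi\bar w$ is the required function.
\end{proof}

In general, valleys can degenerate and disappear. To remove the convexity hypothesis, we add a fine corrugation that divides the domain into a part that is strictly convex along $X$ and a part that is strictly concave along $X$.

\begin{prop}\label{prop:bracket}
The pair $[P,Q]$ is replaceable by $\{P,Q\}$.
\end{prop}
\begin{proof}
At a point where $X=Y=0$, both components of $R=[P,Q]$ vanish, so $R$ is not active there for any smooth function. Since $[Q,P]=-R$, Proposition~\ref{prop:patch} reduces the claim to replaceability on an open set $U$ that is relatively compact in a chart $(s,y)$ with $X=\partial_s$. Let $R$ be active for $0$ on a compact set $K\subset U$, let $\epsilon>0$, and put $k=Xa$. Fix a cutoff $\chi$ supported in $U$ and equal to one near $K$.

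\emph{Step 1: the corrugation.} We choose a small $\kappa>0$ first and a small $\delta\in(0,1)$ afterwards. The constants in the $O(\delta)$ terms may depend on $\kappa$. Define $\theta_0\in(0,1)$ by
\[
\frac{\kappa\theta_0}{1-\theta_0}=\kappa+\sup_U|k| .
\]
Let $\theta$ be a smooth function of $k$ with values in $[0,\theta_0]$, equal to $0$ where $k\le-\kappa/2$ and to $\theta_0$ where $k\ge-\kappa/4$. Write $s=2j\delta+r$, with $j$ an integer and $|r|\le\delta$, and set
\begin{equation}\label{eq:saw}
\phi=\frac\kappa2\Big(r^2-\frac{(r-\delta\theta)_+^2+(-r-\delta\theta)_+^2}{1-\theta}\Big),
\end{equation}
where $\xi_+=\max\{\xi,0\}$. This function is $C^{1,1}$ on the open set $|r|<\delta$. On the open set $|r|>\delta\theta$, it equals
\[
\phi=\frac\kappa2\Big(\delta^2\theta-\frac{\theta}{1-\theta}(\delta-|r|)^2\Big),
\]
which is smooth, also across $|r|=\delta$. Hence $\phi$ is $C^{1,1}$ on $U$. Both $\phi$ and $D\phi$ are $O(\delta)$, and in the chart
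\begin{equation}\label{eq:sawhess}
D^2\phi=\kappa\,ds^2\ \ \text{if }|r|<\delta\theta,\qquad
D^2\phi=-\frac{\kappa\theta}{1-\theta}\,ds^2+O(\delta)\ \ \text{if }|r|>\delta\theta .
\end{equation}
For small $\delta$, the set $|r|=\delta\theta$ has measure zero, because $\partial_s(\pm r-\delta\theta)\neq0$. By (S2), $\chi\phi$ is $(\epsilon/2)$-small if $\kappa$ and then $\delta$ are small enough.

\emph{Step 2: the concave part.} Define the compact set
\[
T=K\cap\{|r|\le\delta\theta\}\cap\{k\ge-\kappa/2\}.
\]
Near a point where $k<-\kappa/2$, we have $\theta=0$ and $\phi=0$, so $XP[\phi]=k$. Near a point where $|r|>\delta\theta$, \eqref{eq:sawhess} gives
\[
XP[\phi]=k-\frac{\kappa\theta}{1-\theta}+O(\delta)\le-\frac\kappa4+O(\delta).
\]
The inequality is immediate if $k\le-\kappa/4$, and it follows from $\theta=\theta_0$ otherwise. Thus, for small $\delta$,
\begin{equation}\label{eq:concave}
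XP[\phi]\le-\kappa/5\qquad\text{near every point of }K\setminus T .
\end{equation}

\emph{Step 3: the convex part.} The function $p=\kappa r^2/2$ is smooth on the open set $|r|<\delta$, which contains $T$. Its first and second derivatives are bounded by $C\kappa$, with $C$ independent of $\kappa$ and $\delta$. If $\kappa$ was chosen small enough, Proposition~\ref{prop:stable} shows that $R$ is active for $p$ on $T$. Moreover, $XP[p]=k+\kappa>0$ on $T$.

Proposition~\ref{prop:convex}, applied on this open set, gives a smooth and arbitrarily small $w'$ such that $\{P,Q\}$ is active for $p+w'$ on $T$. Take $w'$ to be $(\epsilon/2)$-small, and so small that $XXw'\le\kappa/10$ near $K$. By \eqref{eq:concave}, $P$ is then active for $\phi+w'$ on $K\setminus T$.

Finally, let $x\in T$. Near $x$, the difference $\phi-p$ is by \eqref{eq:saw} a sum of two terms $-\beta\xi_+^2$, where $\beta>0$ and $\xi$ are smooth and $\xi(x)\le0$. Each term has gradient $O(\xi_+)$ and, almost everywhere, Hessian
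\[
-2\beta\,\mathbf 1_{\{\xi>0\}}\,D\xi^TD\xi+O(\xi_+).
\]
Hence, for every $\epsilon'>0$, we have $|D(\phi-p)|\le\epsilon'$ and $D^2(\phi-p)\preceq\epsilon'I$ on some neighborhood of $x$. By Proposition~\ref{prop:stable}, activity at $x$ passes from $p+w'$ to $\phi+w'$. A fine mollification of $\chi\phi+w'$ is the required function.
\end{proof}

We can now remove all brackets, on a set that need not be compact and with no bound on their length.

\begin{prop}\label{prop:global}
Let $\cB$ be a family of pairs on $\cD$, and let $\Lie(\cB)$ be active for $0$ on an open set $\cO\subset\cD$. For every $\epsilon>0$, there is a twice differentiable function $w$ on $\R^N$ such that
\begin{enumerate}[(i)]
\item $\|w\|_{1,\alpha}\le\epsilon$ and $D^2w\preceq\epsilon I$;
\item $w$ is smooth on $\cO$, and $w$, $Dw$ and $D^2w$ vanish outside $\cO$;
\item $\cB$ is active for $w$ on $\cO$.
\end{enumerate}
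\end{prop}
\begin{proof}
The set of pairs that are replaceable by $\cB$ contains $\cB$ and is closed under multiplication by constants. By Propositions~\ref{prop:sum} and \ref{prop:bracket} and transitivity, it is closed under sums and brackets. It therefore contains $\Lie(\cB)$.

Cover $\cO$ by compact sets $K_n\subset U_n$, $n\ge1$, where the $U_n$ are open, relatively compact in $\cO$, and locally finite in $\cO$. Put $d_n=\min\{1,\dist(U_n,\R^N\setminus\cO)\}$. We choose smooth $(2^{-n}d_n^2\epsilon)$-small functions $w_n$, supported in $U_n$, such that for $w_1+\dots+w_n$ the family $\cB$ is active on $K_1\cup\dots\cup K_n$ and $\Lie(\cB)$ is active on $\cO$.

Given the first $n-1$ functions, Proposition~\ref{prop:patch} and a cutoff provide an arbitrarily small $w_n$, supported in $U_n$, that makes $\cB$ active on $K_n$. If $w_n$ is small enough, Proposition~\ref{prop:stable} keeps $\cB$ active on the earlier sets and $\Lie(\cB)$ active on $\overline{U_n}$. Nothing changes outside $U_n$, so the induction continues.

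Let $w=\sum_nw_n$. Then $\|w\|_{1,\alpha}\le\epsilon$. The sum is locally finite on $\cO$, which gives smoothness and the Hessian bound there, as well as (iii). If $\cO\ne\R^N$, the choice of $d_n$ gives
\[
|w(x)|+|Dw(x)|\le\epsilon\dist(x,\R^N\setminus\cO)^2 .
\]
Hence, at each point outside $\cO$, both $w$ and $Dw$ vanish, and $Dw$ is differentiable with derivative zero.
\end{proof}

\subsection{Existence of Descent Actions for the Corrected Cost}
Before stating the theorem, we identify the bracket-stationary trajectories under the rank condition.

\begin{prop}\label{prop:stationary}
Suppose that \eqref{eq:rank} holds. There is a residual, and hence dense, set $\mathcal G\subset C^\infty(\R^N)$ in the Whitney topology, depending only on $g$ and the $h_i$, with the following property. Every bracket-stationary trajectory satisfies
\begin{equation}\label{eq:crit}
\rho(t)=0\quad\text{and}\quad\Omega(t)\succeq0\qquad\text{for all }t\in[t_0,t_f]
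\end{equation}
in each of these cases:
\begin{enumerate}[(a)]
\item $l_1=0$;
\item $\Lie(h_1,\dots,h_M)$ spans $\R^N$ everywhere, and $l_1$ is arbitrary;
\item $l_1\in\mathcal G$, in which case there are no bracket-stationary trajectories at all.
\end{enumerate}
\end{prop}
\begin{proof}
In cases (a) and (b), every vector of $\R^N$ is the value at $x(t)$ of a field $X$ with $(X,0)\in\hat\cL$. The first condition in \eqref{eq:stat} gives $\rho=0$, and the second then gives $\Omega\succeq0$.

For (c), we use the following form of Thom's transversality theorem \cite{GG}. Given a submanifold of codimension greater than $N$ in a jet space of functions on $\R^N$, the functions whose jets avoid it form a residual set.

Cover the set where some $h_i$ is nonzero by countably many open sets $U$, on each of which one field $h_i$ is nonzero and certain brackets $B_1,\dots,B_N\in\cL$ form a frame. The same brackets of $\hat g,\hat h_1,\dots,\hat h_M$ are pairs $(B_j,\Lambda_jl_1)\in\hat\cL$, where the $\Lambda_j$ are linear differential operators, say of order at most $n$. For $k\ge1$, write $\ad_{h_i}^kg=\sum_j\gamma_{kj}B_j$ on $U$, and define
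\[
E_kl_1=h_i^kl_1-\sum_j\gamma_{kj}\Lambda_jl_1 .
\]
Since $\ad_{\hat h_i}^k\hat g=(\ad_{h_i}^kg,\,h_i^kl_1)$, for each $x\in U$ some pair in $\hat\cL$ has the value $(0,E_kl_1(x))$ at $x$. If a bracket-stationary trajectory passes through $x$, then $E_kl_1(x)=0$ for all $k$.

For $k>n$, the operator $E_k$ has order exactly $k$ at every point of $U$. The equations with $n<k\le n+N+1$ are therefore linearly independent and define a submanifold of codimension $N+1$ in the jet space. Let $\mathcal G$ consist of the functions whose jets avoid these countably many submanifolds.

If $l_1\in\mathcal G$, all the $h_i$ must vanish along a bracket-stationary trajectory. The vector parts of the pairs in $\cB_0$ then vanish at $x(t_f)$, and so do those of all pairs in the closure of $\Lie(\cB_0)$. By Proposition~\ref{prop:transport} with $t=t_f$, this contradicts \eqref{eq:rank}.
\end{proof}

The adjoint equation $\dot\rho=-Dl_1^T-Df_1^T\rho$ shows that \eqref{eq:crit} implies $Dl_1(x(t))\equiv0$ and $Dm(x(t_f))=0$. Such trajectories are local optimizers in the sense of \cite[Definition~1]{MMM}.

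\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $0<\alpha<1$ and $\epsilon>0$. There is a twice differentiable function $w$ on $\R^N$, with
\[
\|w\|_{1,\alpha}\le\epsilon\qquad\text{and}\qquad D^2w\preceq\epsilon I,
\]
such that every default trajectory that is not bracket-stationary passes the needle test for the terminal cost $m+w$. Along each such trajectory, a single needle on one input, of any prescribed amplitude, reduces the corrected cost to first or second order. Along the remaining default trajectories, the correction does not change $J$, $\rho$ or $\Omega$.

In particular, if \eqref{eq:rank} and one of the conditions (a)--(c) of Proposition~\ref{prop:stationary} hold, then such a needle exists for every default trajectory except those that satisfy \eqref{eq:crit}.
\end{theorem}
\begin{proof}
Let $\cO$ be the set of final states of the default trajectories that are not bracket-stationary. By \eqref{eq:transport}, it is the set of points at which some $\cT_tP$, with $P\in\hat\cL$, is active for $0$. In particular, $\cO$ is open.

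At a given point $x$, the conditions $a(x)\ne0$ and $Xa(x)<0$ are open in the pair $(X,a)$. Proposition~\ref{prop:transport} therefore shows that $\Lie(\cB_0)$ is active for $0$ on $\cO$. Let $w$ be given by Proposition~\ref{prop:global}.

If $x(t_f)\in\cO$, then $w$ is smooth near $x(t_f)$, and some $\cT_\tau\hat h_i$ is active for $w$ at that point. By \eqref{eq:transport}, the trajectory passes the needle test for $m+w$, and Proposition~\ref{prop:needle} gives the descent. If $x(t_f)\notin\cO$, then $w$, $Dw$ and $D^2w$ vanish at $x(t_f)$, so $J$, $\rho$ and $\Omega$ are unchanged. The last assertion follows from Proposition~\ref{prop:stationary}.
\end{proof}

\subsection{Sharpness}
We now show that the exponent $\alpha=1$ cannot be reached. We also show that neither the rank condition nor the alternatives (a)--(c) can be dropped from the last assertion of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:sharp}
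Let $v=0$.
\begin{enumerate}[(i)]
\item Let $g=0$, $l_1=0$ and $m=|x|^2/2$. Suppose that $M<N$ and that the $h_i$ are linearly independent everywhere. If $Dw$ has Lipschitz constant $L<1$, then there are noncritical states of $m+w$, arbitrarily close to its minimizer, at which every nonzero needle increases the corrected cost for all small durations.
\item Let $g$ and the $h_i$ be real analytic, let $l_1=0$, and suppose that \eqref{eq:rank} fails. Then there is a quadratic $m$ such that, for every twice differentiable $w$ that is small enough in $C^1$, some default trajectory has $\rho\ne0$ and fails the needle test for $m+w$.
\item There is a system satisfying \eqref{eq:rank}, with smooth $l_1$ and $m$, such that for every bounded $C^1$ correction $w$ some default trajectory with $\rho\not\equiv0$ is optimal among all controls.
\end{enumerate}
\end{prop}
\begin{proof}
(i) The function $\tilde m=m+w$ is strongly convex with constant $1-L$. Its minimizer satisfies $x^*=-\nabla w(x^*)$. Near $x^*$, choose a smooth unit vector field $n$ orthogonal to all the $h_i$. For small $r>0$, the map $x\mapsto r\,n(x)-\nabla w(x)$ is a contraction of a fixed small closed ball about $x^*$. Its fixed point $x_r$ satisfies
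\[
\nabla\tilde m(x_r)=r\,n(x_r)\ne0,\qquad |x_r-x^*|\le r/(1-L).
\]
A needle with $\xi=\lambda u$ moves $x_r$ to $x'=x_r+\sum_i\xi_ih_i(x_r)+O(|\xi|^2)$. For small $|\xi|$, strong convexity gives
\[
\tilde m(x')-\tilde m(x_r)\ge r\,n(x_r)^T(x'-x_r)+\tfrac{1-L}{2}|x'-x_r|^2\ge(c-Cr)|\xi|^2,
\]
where $c,C>0$ do not depend on $r$. The right side is positive for small $r$ and $\xi\ne0$.

(ii) Suppose that \eqref{eq:rank} fails at $\bar x$. Nagano's theorem \cite{nagano} states that a Lie algebra of analytic vector fields has an integral manifold through every point. Thus there is an embedded submanifold $S\ni\bar x$, of dimension less than $N$, with $T_xS=\{X(x):X\in\cL\}$ for all $x\in S$. The map $t\mapsto((\Phi_t)_*h_i)(x)$ is analytic, and its derivatives at $t_f$ are the vectors $\ad_g^kh_i(x)$. Hence all the fields $(\Phi_t)_*h_i$ are tangent to $S$.

Take a unit vector $n$ normal to $S$ at $\bar x$, and let $m=n^T(x-\bar x)+C|x-\bar x|^2$. For large $C$, the restriction of $m$ to $S$ has a strict local minimum at $\bar x$, while $Dm(\bar x)\ne0$. If $w$ is small in $C^1$, the restriction of $m+w$ has a local minimum at a nearby point where $D(m+w)\neq0$. By \eqref{eq:transport}, the default trajectory ending at that point has $\sigma_i\equiv0$ and $q_i\ge0$ for all $i$.

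(iii) Take $\dot x_1=x_2$, $\dot x_2=u$, $l_1=x_2$ and $m=|x|^2/2$. Here $h_1$ and $[g,h_1]$ span $\R^2$. For any control, the corrected cost equals $F(x(t_f))-x_1(t_0)$, where $F=x_1+m+w$. The default trajectory ending at a global minimizer of $F$ is therefore optimal. Its adjoint does not vanish identically, because $Dl_1\ne0$.
\end{proof}

\section{Control Synthesis}
In this section, we turn the descent property into a convergent feedback scheme for driftless systems. We take $g=0$, $v=0$ and $l_1=0$, and we restrict the state to an open set $\cD\subset\R^N$, such as the free space among obstacles.

\subsection{Closed-Form Selection of the Action}
\begin{assumption}\label{as:3}
The $h_i$ are smooth on $\cD$, and $\Lie(h_1,\dots,h_M)$ spans $\R^N$ at each point of $\cD$. The cost $m:\cD\to\R$ is smooth and has compact sublevel sets. The target $x_d$ is the only point at which $Dm=0$ and $D^2m\succeq0$.
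\end{assumption}

On $\cD=\R^N$, any positive definite quadratic function of $x-x_d$ qualifies. So does $m=1/(1-\varphi)$, where $\varphi$ is a smooth navigation function in the sense of \cite{KR}. This is a Morse function from a compact free space to $[0,1]$ that has a single local minimum and equals one exactly on the boundary.

Apply Proposition~\ref{prop:global} to $\cB=\{(h_i,h_im):1\le i\le M\}$ and $\cO=\cD\setminus\{x_d\}$. Its hypothesis holds because $\Lie(\cB)$ consists of the pairs $(X,Xm)$ with $X\in\Lie(h_1,\dots,h_M)$. Let $\tilde m=m+w$ be the corrected cost, and put $\sigma_i=h_i\tilde m$ and $q_i=h_ih_i\tilde m$. For a control limit $\bar u>0$ and a duration $\lambda$, select
\begin{equation}\label{eq:action}
i^*\in\operatorname*{argmin}_i\Big(-\lambda\bar u\,|\sigma_i|+\tfrac12\lambda^2\bar u^2q_i\Big),\qquad
u^*=-\bar u\,\sgn(\sigma_{i^*})\,e_{i^*},
\end{equation}
with the convention $\sgn0=1$. This action respects the control limit, and its evaluation involves no Lie brackets.

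\subsection{Algorithm and Convergence}
Fix a maximal duration $\bar\lambda>0$. Algorithm~\ref{alg} combines \eqref{eq:action} with a backtracking search for the duration.

\begin{algorithm}
\begin{enumerate}[1.]
\item Stop if $x=x_d$. Otherwise, evaluate $\sigma_i$ and $q_i$ at $x$ and set $\lambda=\bar\lambda$.
\item Compute $u^*$ from \eqref{eq:action}.
\item If holding $u^*$ for time $\lambda$ keeps the state in $\cD$ and lowers $\tilde m$ by at least $\lambda^3$, apply this action and return to Step 1.
\item Otherwise, halve $\lambda$ and return to Step 2.
\end{enumerate}
\caption{}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:feedback}
Let Assumption~\ref{as:3} hold. For any $\bar u,\bar\lambda>0$, every search for a duration in Algorithm~\ref{alg} terminates. From every initial state in $\cD$, the closed-loop trajectory remains in $\cD$ and reaches or converges to $x_d$. Moreover, $x_d$ is Lyapunov stable.
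\end{theorem}
\begin{proof}
Let $K\subset\cO$ be compact. By Proposition~\ref{prop:global}, there is $\gamma>0$ such that, at each point of $K$, some $i$ has $|\sigma_i|\ge\gamma$ or $q_i\le-\gamma$. For small $\lambda$, the minimum in \eqref{eq:action} is therefore at most $-c\lambda^2$, with $c>0$ uniform on $K$. Since $\tilde m$ is smooth near $K$, its actual change differs from this minimum by $O(\lambda^3)$. Hence there is $\lambda_K>0$ such that Step 3 accepts every $\lambda\le\lambda_K$ at every point of $K$. The search terminates, and on $K$ it returns a duration of at least $\min\{\bar\lambda,\lambda_K/2\}$.

Since $w$ is bounded, $\tilde m$ has compact sublevel sets. It attains its minimum and, by the preceding paragraph, does so only at $x_d$. Let $x_n$ and $\lambda_n$ be the successive states and durations. The $x_n$ remain in a compact sublevel set, and
\begin{equation}\label{eq:sum}
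\sum_n\lambda_n^3\le\tilde m(x_0)-\tilde m(x_d).
\end{equation}
Thus each compact subset of $\cO$ contains $x_n$ for only finitely many $n$. If the algorithm does not stop, then $x_n\to x_d$ and $\lambda_n\to0$. The speed is bounded near $x_d$, so the trajectory between the $x_n$ converges as well.

Finally, suppose that $x_0$ is close to $x_d$. Then the sublevel set $\{\tilde m\le\tilde m(x_0)\}$ is close to $x_d$, and all the $\lambda_n$ are small by \eqref{eq:sum}. This proves stability.
\end{proof}

The durations may have a finite sum. In that case the target is reached in finite time, and the control is set to zero afterwards.

\subsection{Comparison to Alternative Approaches}
Under Assumption~\ref{as:3}, suppose that $m$ has no critical point other than $x_d$ and that brackets of length at most $k$ suffice. Then $m-m(x_d)$ is a degree-$k$ control Lyapunov function in the sense of Motta and Rampazzo \cite{MR}. The constructions of \cite{MR,FMR} reduce such a function by maneuvers whose number of pieces grows with $k$. Soravia \cite{soravia} shows that one switch is enough under second-order conditions, and his analysis uses the symmetric and antisymmetric parts of the matrix $(h_ih_jm)$. After the correction, each step needs no switch, whatever the value of $k$.

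Using negative curvature where first derivatives vanish is not itself new. Nishimura et al.\ \cite{nishimura} design a function with this property for the Brockett integrator. Also, any function with $\sum_ih_ih_i\varphi<0$ passes the needle test, in the spirit of harmonic potential fields \cite{connolly}. The use of fine oscillations to change high derivatives while keeping lower ones small goes back to Nash \cite{nash}. To our knowledge, the new element here is the approximation of a prescribed cost, for brackets of any order and in the presence of drift, together with the exact range of H\"older exponents in which it is possible.

The construction is qualitative. We give no rate of convergence, and the guaranteed decrease per action may become very small as $\epsilon$ decreases or the brackets become longer. For systems with drift, Theorem~\ref{thm:main} concerns a single descent step. It does not assert stabilization, which \eqref{eq:rank} does not imply.

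\section{Examples}
We apply the results analytically to the three vehicles of \cite{MMM}. In all cases, $v=0$ and $l_1=0$.

\subsection{2D Kinematic Differential Drive}\label{sec:drive}
After a constant linear change of inputs from wheel speeds to forward speed and turning rate, the dynamics are
\[
\dot x=u_1\cos\vartheta,\qquad\dot y=u_1\sin\vartheta,\qquad\dot\vartheta=u_2 .
\]
The fields $h_1$, $h_2$ and $[h_1,h_2]$ span $\R^3$. Take $m=\frac12(x^2+y^2+\vartheta^2)$ and the default trajectory at rest at $(0,1,0)$, where $Dm\ne0$.

A constant input, held for any duration, turns the vehicle by some angle $\vartheta$ and displaces it by $d\,(\cos\frac\vartheta2,\sin\frac\vartheta2)$ for some $d\in\R$. Hence
\[
2\big(J(\lambda)-J(0)\big)=d^2+2d\sin\tfrac\vartheta2+\vartheta^2\ge d^2-|d\vartheta|+\vartheta^2\ge0 .
\]
No needle reduces the cost, although the hypotheses of \cite[Theorem~1]{MMM} hold.

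By Proposition~\ref{prop:sharp}(i), states at which short needles fail remain after any correction whose gradient has Lipschitz constant less than one. By Theorem~\ref{thm:feedback}, a correction that is arbitrarily small in $C^{1,\alpha}$ yields convergence to the origin from every state.

\subsection{3D Kinematic Rigid Body}
The inputs of this model are body-frame velocities. In \cite{MMM}, surge, heave, roll and pitch are actuated. Suppose that heave is lost as well. The first-order brackets supply yaw, from roll and pitch, and heave, from pitch and surge. Together with the inputs, they span only five of the six dimensions. Sway first appears as the bracket of yaw and surge, which has length three.

With quaternion coordinates, Theorem~\ref{thm:main} applies in $\R^7$. The fields of $\cL$ are tangent to the configuration manifold $\R^3\times S^3$ and span its tangent spaces. On this manifold, a state is therefore bracket-stationary only if the restriction of $m$ has zero differential and positive semidefinite Hessian there. At every other configuration, one needle reduces the corrected cost.

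\subsection{Underactuated Dynamic 3D Fish}
The body-frame velocities $\nu,\omega\in\R^3$ are now states, with
\[
\mathsf M\dot\nu=\mathsf M\nu\times\omega+F,\qquad \mathsf J\dot\omega=\mathsf J\omega\times\omega+T .
\]
The matrices $\mathsf M$ and $\mathsf J$ are diagonal and positive definite, with $\mathsf J_1\ne\mathsf J_2$. The state manifold has dimension twelve. The four control fields used in \cite{MMM} commute, so $h_i$, $[h_i,h_j]$ and $[g,h_i]$ span at most eight dimensions.

We use only the inputs $F_1$, $T_1$ and $T_2$. The unforced motion preserves $|\mathsf M\nu|$, $|\mathsf J\omega|$ and the norm of the quaternion, so Assumption~\ref{as:2} holds. The algebra $\cL$ contains $\partial_{\nu_1}$, $\partial_{\omega_1}$ and $\partial_{\omega_2}$, and hence also
\[
[\partial_{\omega_1},[\partial_{\omega_2},g]]=\frac{\mathsf J_1-\mathsf J_2}{\mathsf J_3}\,\partial_{\omega_3},\qquad
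[\partial_{\nu_1},[\partial_{\omega_2},g]]=\frac{\mathsf M_1}{\mathsf M_3}\,\partial_{\nu_3},\qquad
[\partial_{\nu_1},[\partial_{\omega_3},g]]=-\frac{\mathsf M_1}{\mathsf M_2}\,\partial_{\nu_2}.
\]
These give all six velocity directions, and their brackets with $g$ supply the six configuration directions. By Theorem~\ref{thm:main}, one needle in surge force, roll torque or pitch torque reduces the corrected cost. The only exceptions are trajectories whose final state satisfies the first- and second-order necessary conditions for a minimum of $m$ on the state manifold.

\section{Conclusion}
A single needle does not generate the Lie bracket of two control fields, and a rank condition alone does not guarantee that it reduces a given cost. This paper shows that, for smooth systems with a fixed default control, the missing information can be placed in the terminal cost. Whenever a combination of brackets of any order detects a decrease, one needle reduces a corrected cost to first or second order. The correction can be made arbitrarily small in $C^{1,\alpha}$ for every $\alpha<1$, but in general not for $\alpha=1$. For driftless systems and costs that satisfy Assumption~\ref{as:3}, the resulting actions converge to the target from every initial state. Efficient computation of the correction, and bounds that relate its size to the decrease per action, remain open.

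\end{document}
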